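# The Second Negation in Here-and-There with Intensional Functions: Expressive Completeness and Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

To describe the aggregates of `dlv`, Fandinno and Hansen added a second negation to the logic of Here-and-There with total intensional functions. This paper shows that the resulting logic is canonical. Over finite many-sorted signatures without subsorts, its formulas express exactly the persistent first-order conditions on the two worlds. Every truth-functional connective that respects persistence and classical truth either adds nothing to the original logic or gives it exactly this expressive power. The original logic lacks Craig interpolation. The extended one is its only persistent extension with interpolation, countable compactness and the Löwenheim–Skolem property. We also characterize the formulas from which the second negation can be eliminated, and show that elimination is undecidable and has no computable size bound. Finally, over the signature used by Fandinno and Hansen, the sets occurring in aggregates cannot in general be axiomatized without this negation, even for `clingo`.

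## Introduction

Much of the theory of answer set programming (ASP) rests on the logic of Here-and-There, in which equivalence coincides with strong equivalence (Lifschitz, Pearce, and Valverde 2001, 2007). Several extensions of this theory allow *intensional functions*, whose values are determined by rules (Cabalar 2011; Lifschitz 2012; Bartholomew and Lee 2019). Under the semantics of Bartholomew and Lee, such a function is total and may take unrelated values in the two worlds. Fariñas del Cerro, Pearce, and Valverde (2013) developed the proof theory of the corresponding logic.

Fandinno and Hansen (2025) used these functions to represent the sets occurring in recursive aggregates. To cover the semantics of `dlv` (Faber, Pfeifer, and Leone 2011), they introduced a second negation: $⌐F$ holds when $F$ is classically false in both worlds. This connective was designed for one solver, and it is natural to ask what it adds to the logic and whether another choice would have added something else.

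An example with no aggregates suggests that the choice matters. Let $c$ be an intensional constant and let $p,q,r$ be extensional predicates. Then

$$\forall X(q(X)\leftrightarrow\neg p(X))\wedge q(c) \tag{1}$$

entails

$$\forall X(r(X)\leftrightarrow\neg p(X))\to r(c). \tag{2}$$

The reason is that neither of the two values of $c$ belongs to $p$. This is what $⌐p(c)$ says. We will see that no sentence about $p$ and $c$ can say it without the second negation, so the entailment has no interpolant in the original logic.

The closest earlier results concern languages without intensional functions. Propositional formulas define exactly the persistent sets of Here-and-There interpretations (Cabalar and Ferraris 2007; Aguado et al. 2015). Heuer and Wernhard (2024) showed that persistent *universal* first-order formulas can be decoded into logic programs, and derived an interpolation theorem. Interpolation is also known for the quantified logic (Ono 1983; Gabbay, Pearce, and Valverde 2011), and recent work refines it in the propositional case (Wernhard 2026; see also arXiv:2612.34236). On the side of aggregates, Cabalar et al. (2026) axiomatized the sets of `clingo` by adding a non-membership predicate to the signature.

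In this paper, we show that the second negation is exactly what the logic with total intensional functions is missing. With it, every persistent first-order condition is expressible, whatever its quantifier structure (Theorem 3). Any truth-functional connective that adds expressive power leads to the same logic (Theorem 8). So does the requirement of interpolation, among persistent extensions that keep compactness and the Löwenheim–Skolem property (Theorems 9 and 10). We also determine when the connective can be eliminated (Theorems 4, 6 and 7), and prove that some addition like that of Cabalar et al. was necessary (Theorem 11).

## Preliminaries

We review the logic of Fandinno and Hansen (2025) and its translation into classical logic.

**Formulas and ht-interpretations.** Signatures are many-sorted, have no proper subsorts, and are finite unless stated otherwise. Each predicate and function constant is either *intensional* or *extensional*. Object constants are functions of arity 0. Universes are nonempty and functions are total.

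*Extended formulas* are built from atomic formulas, including equations, and $\bot$ using $\wedge,\vee,\to,⌐,\forall,\exists$. A formula is *standard* if it does not contain $⌐$. We write $\neg F$ for $F\to\bot$, and use $\top$ and $\leftrightarrow$ as usual. Classical satisfaction, $\models$, treats $⌐$ as $\neg$. An *instance* of a formula is obtained by replacing its free variables by names of elements.

An *ht-interpretation* is a pair $\langle H,I\rangle$ of interpretations that have the same universes, agree on extensional symbols, and satisfy $p^H\subseteq p^I$ for every intensional predicate $p$. It is *total* if $H=I$. The relation $\models_{ht}$ has the classical clauses for $\bot,\wedge,\vee,\forall,\exists$, and the following ones:

- for atomic $A$, $\langle H,I\rangle\models_{ht}A$ if $H\models A$ and $I\models A$;
- $\langle H,I\rangle\models_{ht}⌐F$ if $H\not\models F$ and $I\not\models F$;
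- $\langle H,I\rangle\models_{ht}F\to G$ if $I\models F\to G$, and $\langle H,I\rangle\not\models_{ht}F$ or $\langle H,I\rangle\models_{ht}G$.

Two formulas are *equivalent* if their corresponding instances have the same ht-models. A model $I$ of a theory is *stable* if the theory has no ht-model $\langle H,I\rangle$ with $H\neq I$.

**Classical conditions.** The signature $\hat\sigma$ extends $\sigma$ with a copy $\hat c$ of every intensional symbol $c$. The interpretation $I^H$ of $\hat\sigma$ reads $c$ as in $H$ and $\hat c$ as in $I$. The interpretations of this form are the models of the conjunction $\mathit{HT}$ of the sentences $\forall\mathbf X(p(\mathbf X)\to\hat p(\mathbf X))$. We call a classical formula over $\hat\sigma$ a *condition*.

By $\hat F$ we denote the result of putting a hat on all intensional symbols of $F$. The translation $\gamma$ from formulas to conditions commutes with $\bot,\wedge,\vee,\forall,\exists$. For atomic $A$ and arbitrary $F,G$, it is given by

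$$\gamma A=A\wedge\hat A,\qquad \gamma(⌐F)=\neg F\wedge\neg\hat F,\qquad \gamma(F\to G)=(\gamma F\to\gamma G)\wedge(\hat F\to\hat G).$$

The following facts are due to Fandinno and Hansen (2025). Their inductive proofs apply to any signature.

**Proposition 1.** *For every instance $F$ of an extended formula:*

- *$\langle I,I\rangle\models_{ht}F$ iff $I\models F$;*
- *$\langle H,I\rangle\models_{ht}F$ implies $I\models F$;*
- *$\langle H,I\rangle\models_{ht}\neg F$ iff $I\not\models F$;*
- *$\langle H,I\rangle\models_{ht}F$ iff $I^H\models\gamma F$.*

**Tools from classical logic.** We use two theorems for signatures with the same sorts (Craig 1957; Feferman 1968). By *Craig's theorem*, an entailment between two sentences has an interpolant in their common signature. By *Beth's theorem*, if models of a theory $\Sigma$ that agree on a subsignature $\rho$ always satisfy the same instances of $\varphi$, then $\varphi$ is equivalent under $\Sigma$ to a formula over $\rho$. Here $\Sigma$ and $\rho$ may be infinite.

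A formula is *unnested* if its atoms have the forms $X=Y$, $p(\mathbf X)$ and $f(\mathbf X)=Y$. Every formula can be unnested in polynomial time, preserving classical equivalence. We write $\equiv_r$ for agreement on unnested formulas of quantifier rank at most $r$. This relation has finitely many classes, each definable. It is characterized by the $r$-round Ehrenfeucht–Fraïssé game and is preserved by disjoint unions of relational structures (Hodges 1993).

## Expressive Completeness

Let $\Theta$ be the conjunction of the sentences

$$\forall\mathbf X(p(\mathbf X)\vee\neg p(\mathbf X))\qquad\text{and}\qquad\forall\mathbf X\exists Y\,f(\mathbf X)=Y$$

for all intensional $p$ and $f$. It is classically valid, and its ht-models are the total ones. We write ${\sim}F$ for $F\to\Theta$. Then

$$\text{if }H\ne I,\qquad \langle H,I\rangle\models_{ht}{\sim}F\ \text{ iff }\ \langle H,I\rangle\not\models_{ht}F. \tag{3}$$

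Lifschitz, Pearce, and Valverde (2007) use implications of this kind as contexts. Their argument also shows that our notion of equivalence is the one relevant to ASP.

**Proposition 2.** *Extended sentences $F$ and $G$ are equivalent iff $\Gamma\cup\{F\}$ and $\Gamma\cup\{G\}$ have the same stable models for every theory $\Gamma$.*

**Definition 1.** A condition $\varphi$ is *persistent* if $I^H\models\varphi(\mathbf d)$ implies $I^I\models\varphi(\mathbf d)$. A formula $F$ *expresses* $\varphi$ if $\langle H,I\rangle\models_{ht}F(\mathbf d)$ iff $I^H\models\varphi(\mathbf d)$. Both requirements range over all ht-interpretations and all tuples $\mathbf d$.

**Theorem 3.** *A condition is expressed by an extended formula iff it is persistent. Given the signature and a persistent condition, such a formula can be computed in polynomial time, with $⌐$ applied only to equations $f(\mathbf X)=Y$ where $f$ is intensional.*

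*Proof sketch.* On non-total ht-interpretations, (3) provides classical negation. If $A$ is $f(\mathbf X)=Y$, then

$$A\vee(\neg A\wedge{\sim}⌐A) \tag{4}$$

defines the graph of $f^H$ on them. This lets us translate any condition on non-total ht-interpretations. Persistence lets us combine the result with the total case. ∎

For instance, the condition $\forall X\,f(\hat f(X))=\hat f(f(X))$ says that the two readings of $f$ commute. It mixes the worlds inside a term, which no atomic formula does. Since it holds whenever $H=I$, it is persistent and hence expressible.

## Formulas Without the Second Negation

Standard formulas learn about $H$ only through atoms that are true in $I$. The next result shows that this is their only additional limitation. It is a preservation theorem in the style of van Benthem (1976).

**Definition 2.** Two ht-interpretations $\langle H,I\rangle$ and $\langle H',I\rangle$ are *alike* if they ht-satisfy the same instances of atomic formulas. A formula is *invariant* if alike ht-interpretations always ht-satisfy the same instances of it.

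**Theorem 4.** *An extended formula is equivalent to a standard formula iff it is invariant.*

Consider the universe $\{0,1,2\}$ with $p^I=\{1\}$, $c^I=0$, $c^H=1$ and $c^{H'}=2$, where $p$ is extensional. Both $\langle H,I\rangle$ and $\langle H',I\rangle$ falsify $p(c)$ and every equation between $c$ and a name, so they are alike. Only the second satisfies $⌐p(c)$. Hence this sentence has no standard equivalent.

**Corollary 5.** *All extended formulas over a signature have standard equivalents iff the signature has no intensional function constant.*

Even when the second negation can be eliminated, doing so may be costly.

**Theorem 6.** *It is undecidable whether a given extended sentence over a given signature has a standard equivalent. Among sentences that have one, no computable function of their length bounds the length of the shortest standard equivalent.*

One might hope to avoid the connective by preserving only stable models. This is possible for intensional object constants, but can fail already with one unary function.

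**Theorem 7.**

*(a) If all intensional functions have arity 0, then every extended sentence has the same stable models as some standard sentence over the same signature.*

*(b) Over a one-sorted signature with one unary intensional function and two extensional predicates, there is an extended sentence whose finite stable models are not those of any standard sentence over that signature.*

## Uniqueness of the Extension

We now show that two different ways of strengthening the standard language lead to the same place.

**Other connectives.** The *value* of a sentence $F$ in $\langle H,I\rangle$ is the triple of bits $hie$ recording whether $H\models F$, whether $I\models F$, and whether $\langle H,I\rangle\models_{ht}F$. By Proposition 1, it belongs to

$$V=\{000,\ 100,\ 010,\ 110,\ 011,\ 111\}.$$

**Definition 3.** An $n$-ary *connective* $\otimes$ is given by functions $b:\{0,1\}^n\to\{0,1\}$ and $k:V^n\to\{0,1\}$. They determine, respectively, the classical satisfaction and the ht-satisfaction of $\otimes(F_1,\dots,F_n)$. We require

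$$k(h_1i_1e_1,\dots,h_ni_ne_n)\le b(i_1,\dots,i_n),$$

with equality when every argument is $000$ or $111$. A *$\otimes$-formula* is built like a standard formula with $\otimes$ also allowed.

The two requirements ensure, by induction, that the first three items of Proposition 1 hold for $\otimes$-formulas. All the connectives used so far satisfy them.

**Theorem 8.** *If $k$ does not depend on the bits $h_1,\dots,h_n$, then every $\otimes$-formula has a standard equivalent. Otherwise, $\otimes$-formulas express exactly the persistent conditions.*

For example, the FLP reduct suggests an implication that holds in $\langle H,I\rangle$ when $I\models F\to G$ and, if $I\models F$, also $H\models F\to G$. It depends on the bits $h_j$, so adding it has the same effect as adding $⌐$.

**Interpolation.** A *property* over $\sigma$ is a class of ht-interpretations of $\sigma$ that is closed under isomorphism and contains $\langle I,I\rangle$ whenever it contains $\langle H,I\rangle$. An ht-interpretation of a larger, possibly infinite, signature *has* the property if its restriction to $\sigma$ belongs to the class.

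**Definition 4.** A *persistent logic* $L$ assigns to each signature $\sigma$ a set $L(\sigma)$ of properties. It must include those defined by standard sentences and be closed under renaming of sorts and symbols.

- $L$ has *interpolation* if, whenever $\sigma_1$ and $\sigma_2$ have the same sorts and $K_1\in L(\sigma_1)$ entails $K_2\in L(\sigma_2)$, some $K\in L(\sigma_1\cap\sigma_2)$ is entailed by $K_1$ and entails $K_2$.
- A pair $(\Gamma,\Delta)$ of sets of properties is *realized* by an ht-interpretation that has all properties in $\Gamma$ and none in $\Delta$. The logic has *countable compactness with the Löwenheim–Skolem property* (CLS) if a pair of countable sets of its properties is realized with countable universes whenever every pair of finite subsets is realized.

Let $L_⌐$ be the persistent logic of extended sentences.

**Theorem 9.** *$L_⌐$ has interpolation, and every persistent logic with interpolation contains $L_⌐$. In particular, the logic of standard sentences lacks interpolation.*

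For a concrete failure, interpret $q$ and $r$ in (1) and (2) as the complement of $p$. Both sentences then become equivalent to $⌐p(c)$, so any interpolant is equivalent to it, and we saw that no standard sentence is. The same example works in the logic with partial functions of Cabalar et al. (2026). The entailment remains valid there, and on total functions their satisfaction relation is the one used here.

Finding the least extension of a logic that has interpolation is an idea from modal logic (ten Cate 2005). In our case the least extension is also the greatest one with CLS, by the argument of Lindström (1969).

**Theorem 10.** *$L_⌐$ is the only persistent logic with both interpolation and CLS.*

## Axiomatizing the Sets in Aggregates

We return to the signature $\sigma(\mathcal P,\mathcal S)$ of Fandinno and Hansen (2025), which has infinitely many extensional constants. Its sorts are for program terms, tuples and sets. Its intensional symbols are the predicates in $\mathcal P$ and two set-valued functions $s^{cli}$ and $s^{dlv}$ for each set symbol in $\mathcal S$.

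In a *standard* ht-interpretation, the comparisons, $\in$, $\mathit{tuple}$, $\mathit{count}$ and $\mathit{sum}$ have their intended meaning. We let the set sort contain all sets of tuples. The count of an infinite set is $\mathit{sup}$, and tuples that do not begin with a numeral have weight 0.

Take an aggregate element $\mathbf t:l_1,\dots,l_m$ with global variables $\mathbf X$ and local variables $\mathbf Y$. Let $E^x(\mathbf X,T)$ be

$$\exists\mathbf Y\,(T=\mathit{tuple}(\mathbf t)\wedge l_1\wedge\dots\wedge l_m),$$

where *not* is read as $\neg$ for $x=cli$ and as $⌐$ for $x=dlv$. An *agg-ht-interpretation* is a standard ht-interpretation in which, for every set symbol and all $\mathbf x$:

- $s^x(\mathbf x)^I$ is the set of tuples that satisfy $E^x(\mathbf x,T)$ in $I$;
- $s^{cli}(\mathbf x)^H$ is the set of tuples that ht-satisfy $E^{cli}(\mathbf x,T)$ in $\langle H,I\rangle$;
- $s^{dlv}(\mathbf x)^H$ is the set of tuples that satisfy $E^{dlv}(\mathbf x,T)$ in $H$.

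Fandinno and Hansen impose these requirements semantically and axiomatize them after applying $\gamma$. They can also be stated in the logic itself:

$$\forall\mathbf XT\,\big(T\in s^{cli}(\mathbf X)\leftrightarrow E^{cli}\big) \tag{5}$$

$$\forall\mathbf XT\,\big(\neg\,T\in s^{cli}(\mathbf X)\to ⌐\,T\in s^{cli}(\mathbf X)\big) \tag{6}$$

$$⌐⌐\,\forall\mathbf XT\,\big(T\in s^{dlv}(\mathbf X)\leftrightarrow E^{dlv}\big). \tag{7}$$

Sentences (5) and (6) are the axioms of Cabalar et al. (2026), with $⌐$ in place of their new predicate $\notin$. Part (b) below shows that the language had to be extended in some way.

**Theorem 11.**

*(a) A standard ht-interpretation is an agg-ht-interpretation iff it satisfies (5)–(7) for every set symbol.*

*(b) Let $\mathcal P=\{q/1\}$ and let $\mathcal S$ consist of the element $X:q(X)$ with no global variables. No theory over $\sigma(\mathcal P,\mathcal S)$ without $⌐$ characterizes the agg-ht-interpretations among the standard ones. The same holds if only the requirements on $s^{cli}$ are to be characterized.*

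## Discussion and Conclusions

We have shown that the negation introduced for `dlv` completes the logic of Here-and-There with total intensional functions. The extended logic expresses all persistent first-order conditions. It is the only proper extension obtainable by adding a truth-functional connective, and the only persistent logic with interpolation and CLS. The connective is needed only on equations, where it says that two terms differ in both worlds, as an apartness relation does in intuitionistic logic.

These results concern arbitrary formulas, and we do not claim that the formulas obtained are sets of rules. Theorem 3 remains true on any restricted class of ht-interpretations, in the sense that the formula it provides still expresses the given persistent condition there. The proofs of Theorems 4, 9 and 10 use all interpretations, and we make no corresponding claims for standard interpretations alone. A natural next step is to identify when an interpolant can be written as a program with aggregates.

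## Proof of Results

### Proofs of Section Expressive Completeness

**Proof of Proposition 2.** Equivalent sentences clearly give the same stable models in every context. Conversely, suppose that $\langle H,I\rangle$ satisfies $F$ but not $G$. Then $I\models F$.

*Case 1:* $I\not\models G$. Then $I$ is a stable model of $\{F,\Theta\}$ but not of $\{G,\Theta\}$.

*Case 2:* $I\models G$. Then $H\ne I$, and by (3), $\langle H,I\rangle$ satisfies $\{F,{\sim}G\}$. So $I$ is not stable for this theory. It is stable for $\{G,{\sim}G\}$, whose ht-models are all total. ∎

We say that a formula *matches* a condition if the two agree on all instances in all non-total ht-interpretations. In the next lemma, a *language* is the set of standard formulas, of extended formulas, or of $\otimes$-formulas.

**Lemma 12.** *Let a persistent condition $\varphi$ be built by connectives and quantifiers from conditions that are matched by formulas of a language. Then a formula of that language expresses $\varphi$.*

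*Proof.* Obtain $\varphi'$ from $\varphi$ by replacing the building blocks by their matching formulas and each remaining implication $G\to K$ by ${\sim}G\vee K$. By (3) and induction, $\varphi'$ matches $\varphi$.

Let $\varphi^\circ$ be the standard formula obtained by erasing all hats in $\varphi$. Then $I\models\varphi^\circ$ iff $I^I\models\varphi$. Consider

$$\neg\neg\varphi^\circ\wedge(\Theta\vee\varphi').$$

If $H=I$, it holds iff $I^I\models\varphi$. If $H\ne I$, it holds iff $I^I\models\varphi$ and $I^H\models\varphi$. By persistence, this is equivalent to $I^H\models\varphi$. ∎

**Lemma 13.** *Every unnested atom over $\hat\sigma$ is matched by a standard formula, except possibly the atoms $f(\mathbf X)=Y$ with $f$ intensional and unhatted. Those are matched by (4).*

*Proof.* The atoms $X=Y$ and $p(\mathbf X)$, and $f(\mathbf X)=Y$ for extensional $f$, match themselves. For intensional $p$, this uses $p^H\subseteq p^I$. A hatted atom $\hat A$ is matched by $\neg\neg A$.

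Now let $A$ be an instance of $f(\mathbf X)=Y$ and let $H\ne I$. If $I\models A$, the second disjunct of (4) fails, and the first holds iff $H\models A$. If $I\not\models A$, the first disjunct fails, $\neg A$ holds, and $⌐A$ holds iff $H\not\models A$. By (3), the second disjunct then holds iff $H\models A$. ∎

**Proof of Theorem 3.** Expressible conditions are persistent by Proposition 1. For the converse, unnest the condition and apply Lemmas 13 and 12. The construction adds at most one copy of $\Theta$ for each atom and each implication, plus one more, so it takes polynomial time. The connective $⌐$ occurs only in formulas of the form (4). ∎

### Proofs of Section Formulas Without the Second Negation

**Proof of Theorem 4.** Standard formulas are invariant by induction. Indeed, the clauses for their connectives and quantifiers refer only to $I$ and to the ht-satisfaction of subformulas. This direction also holds for infinite signatures.

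Conversely, let $F$ be invariant. For each atomic formula $A(\mathbf X)$ over $\sigma$, introduce a new predicate $r_A$. Let $\Sigma$ consist of $\mathit{HT}$ and all sentences

$$\forall\mathbf X(r_A(\mathbf X)\leftrightarrow\gamma A(\mathbf X)).$$

Let $\rho$ consist of the extensional symbols, the hatted symbols and the predicates $r_A$. Two models of $\Sigma$ that agree on $\rho$ come from alike ht-interpretations, so they satisfy the same instances of $\gamma F$. By Beth's theorem, $\gamma F$ is equivalent under $\Sigma$ to a formula $\psi$ over $\rho$, which we may take to be unnested.

Replace each $r_A(\mathbf Z)$ in $\psi$ by $\gamma A(\mathbf Z)$. The resulting condition is expressed by $F$, and hence is persistent. Its building blocks $\gamma A(\mathbf Z)$ are matched by $A(\mathbf Z)$. Its other atoms are matched by standard formulas by Lemma 13. Lemma 12 now gives a standard formula equivalent to $F$. ∎

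**Proof of Corollary 5.** If there is no intensional function, apply Theorem 3 to $\gamma F$.

Otherwise, let $f$ be one. Take all universes to be $\{0,1,2\}$ and all predicates to be empty. Let every function in $I$ be constantly 0. For $j=1,2$, let $H_j$ differ from $I$ only in that $f$ is constantly $j$.

Atoms other than equations are false in $I$. An equation in which both sides begin with $f$ is true in $I$, $H_1$ and $H_2$. If neither side begins with $f$, its truth value is the same in all three. If exactly one side does, the equation cannot be true in both $I$ and $H_j$.

Hence $\langle H_1,I\rangle$ and $\langle H_2,I\rangle$ are alike. They disagree on $⌐(f(0,\dots,0)=1)$, so $⌐(f(\mathbf X)=Y)$ has no standard equivalent. ∎

For a standard sentence $F$, let $\mathcal V_F(H,I)$ be the relational structure on the universes of $I$ that has two relations for each atomic subformula $A$ of $F$. The first contains the tuples that satisfy $A$ in $I$. The second contains those that ht-satisfy $A$ in $\langle H,I\rangle$.

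**Lemma 14.** *If $F$ is a standard sentence of quantifier rank $r$ and $\mathcal V_F(H,I)\equiv_r\mathcal V_F(H',I')$, then $\langle H,I\rangle$ and $\langle H',I'\rangle$ agree on $F$.*

*Proof.* The condition $\gamma F$ has quantifier rank $r$ and is built from the formulas $\hat A$ and $A\wedge\hat A$. These define the relations of $\mathcal V_F$. ∎

**Proof of Theorem 6.** We use computation tables to force large finite universes, as in the succinctness arguments of Gurevich (1984).

Let $M$ be a Turing machine that starts on a blank one-way tape and makes at least one step. Take sorts $a$ and $b$, an intensional function $f:a\to b$, and extensional predicates on $b$. Let $\theta_M$ be a sentence about sort $b$ stating the following:

- Exactly one element, $z$, occurs in no tuple of any predicate.
- The other elements are linearly ordered, there is a first one, and each one that is not last has an immediate successor.
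- A table indexed by this order has the initial configuration of $M$ as its first row, and each successor row results from one step of $M$.
- A row is last iff it is halting.

If $M$ halts after $N$ steps, then $\theta_M$ has a model, and sort $b$ has $N+2$ elements in every model. Otherwise, $\theta_M$ has a model in which $b$ is countably infinite.

By Theorem 3, we can compute a sentence $F_M$ expressing the persistent condition

$$\theta_M\wedge\forall XX'\,\hat f(X)=\hat f(X')\wedge\big(\forall X\,f(X)=\hat f(X)\ \vee\ \forall Y\exists X\,f(X)=Y\big).$$

Call $I$ *special* if it satisfies $\theta_M$, sort $a$ is countably infinite, and $f^I$ is constantly $z$. For special $I$, every predicate atom containing $f$ is false in $I$. The ht-satisfaction of the remaining atoms containing $f$ is determined by the partition of $a$ into the fibres of $f^H$ and by the fibre of $z$.

*Case 1: $M$ does not halt.* Take a special $I$ with $b$ countably infinite. Let $f^H$ be a bijection, and let $f^{H'}$ be a non-surjective injection with the same fibre of $z$. The two ht-interpretations are alike, and only the first satisfies $F_M$. So $F_M$ has no standard equivalent.

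*Case 2: $M$ halts after $N$ steps.* Take alike $\langle H,I\rangle$ and $\langle H',I\rangle$. If $I$ falsifies $\theta_M$ or $f^I$ is not constant, both falsify $F_M$. Otherwise, the atoms $f(x)=y$ determine whether $f^H=f^I$, and the atoms $f(x)=f(x')$ determine the number of values of $f^H$. Since $b$ is finite, this number determines whether $f^H$ is surjective. Thus $F_M$ is invariant and, by Theorem 4, has a standard equivalent.

The two cases prove undecidability. For the size bound, let $M$ halt after $N$ steps and let $F'$ be any standard equivalent of $F_M$. Take a special $I$. Let $f^H$ be surjective, let $f^{H'}$ miss exactly one element, different from $z$, and let all nonempty fibres be infinite. Only $\langle H,I\rangle$ satisfies $F_M$.

Apart from the fibre of $z$, the two functions have $N+1$ and $N$ nonempty fibres. So Duplicator wins the $N$-round game on $\mathcal V_{F'}(H,I)$ and $\mathcal V_{F'}(H',I)$. She copies moves in $b$, and in $a$ she respects equality, the partition and the fibre of $z$. By Lemma 14, $F'$ has quantifier rank greater than $N$. A computable bound on the length of a shortest $F'$ would therefore decide whether $M$ halts. ∎

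**Proof of Theorem 7(a).** Let $\mathbf c$ list the intensional object constants. Obtain $\psi(\mathbf Z)$ from $\gamma F$ by replacing $\mathbf c$ by fresh variables $\mathbf Z$. Obtain $\psi^*(\mathbf Z)$ from $\psi(\mathbf Z)$ by hatting all intensional predicates. Consider the condition

$$\mathbf c=\hat{\mathbf c}\ \wedge\ \exists\mathbf Z\,\psi(\mathbf Z)\ \wedge\ \forall\mathbf Z(\psi^*(\mathbf Z)\leftrightarrow\mathbf Z=\hat{\mathbf c}).$$

The last conjunct says that $I\models F$ and that no non-total ht-model $\langle H,I\rangle$ of $F$ has the same predicates in both worlds. On total ht-interpretations it implies the other two conjuncts, so the condition is persistent.

The condition depends only on $I$, on the predicates of $H$, and on whether $\mathbf c^H=\mathbf c^I$. Alike ht-interpretations agree on these. By Theorems 3 and 4, a standard sentence $F'$ expresses it.

An interpretation $I$ is a model of $F'$ iff the last conjunct holds. In that case, $F'$ has a non-total ht-model with second component $I$ iff $F$ has one in which some predicate is smaller than in $I$. Hence $F$ and $F'$ have the same stable models. ∎

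**Proof of Theorem 7(b).** We use a counting argument in the style of lower bounds for monadic existential second-order logic (Fagin 1975).

Let $f/1$ be intensional and let $e/2$ and $l/1$ be extensional. Let $F$ express the persistent condition

$$\forall X\,f(X)=\hat f(X)\ \vee\ \forall XY\big(f(f(X))=X\wedge(l(X)\leftrightarrow\neg l(f(X)))\wedge(e(X,Y)\leftrightarrow e(f(X),f(Y)))\big).$$

For simple graphs $G_1,G_2$ on $\{1,\dots,n\}$, define $I(G_1,G_2)$ on the universe $\{0,\dots,n\}\times\{1,2\}$. The predicate $l$ marks the first half, $e$ is a copy of $G_j$ on half $j$ with $(0,j)$ isolated, and $f(x,j)=(0,j)$. A non-total ht-model of $F$ over this interpretation is given by an isomorphism between the halves together with its inverse. So $I(G_1,G_2)$ is stable for $F$ iff $G_1\not\cong G_2$.

Suppose that a standard sentence $F'$ of quantifier rank $r$ has the same finite stable models. Say that a function $g$ *refutes* $I$ if either $g=f^I$ and $I\not\models F'$, or $g\ne f^I$ and $\langle H,I\rangle\models_{ht}F'$ for $f^H=g$. For each $G$, choose a function $g_G$ that refutes $I(G,G)$.

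Consider $\mathcal V_{F'}(H,I(G_1,G_2))$ with $f^H=g$. Every atom has one or two variables. If an instance is true in $I(G_1,G_2)$, its variables take values in the same half, because $f^I$ preserves halves. So the structure is the disjoint union of its halves.

Half $j$ depends only on $g$ and $G_j$. Indeed, atoms without $e$ do not depend on the graphs, and atoms containing both $e$ and $f$ are false in $I(G_1,G_2)$. Denote this half by $\mathcal V_j(g,G_j)$.

The number $t$ of $\equiv_r$-classes does not depend on $n$. There are at most $t(2n+2)^{2n+2}$ pairs consisting of $g_G$ and the class of $\mathcal V_1(g_G,G)$. There are at least $2^{n(n-1)/2}/n!$ pairwise non-isomorphic graphs. For large $n$, we therefore find $G\not\cong G'$ with $g_G=g_{G'}=g$ and $\mathcal V_1(g,G)\equiv_r\mathcal V_1(g,G')$.

Take the disjoint union of each side with $\mathcal V_2(g,G)$ and apply Lemma 14. It follows that $g$ also refutes $I(G',G)$. This is a contradiction, because $I(G',G)$ is stable. ∎

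### Proofs of Section Uniqueness of the Extension

**Proof of Theorem 8.** By induction, each of the three bits in the value of a $\otimes$-formula is described by a condition, since $b$ and $k$ are Boolean functions. The condition for the third bit is persistent by Definition 3. By Theorem 3, every $\otimes$-formula is thus equivalent to an extended formula.

If $k$ does not depend on the bits $h_j$, then $\otimes$-formulas are invariant by induction, and Theorem 4 applies.

Otherwise, since $V=\{0,1\}\times\{00,10,11\}$, there are $\mathbf v,\mathbf v'\in V^n$ with $k(\mathbf v)\ne k(\mathbf v')$ that differ only in the first bit of one entry $j$. By Lemmas 12 and 13, it suffices to match each atom $A$ of the form $f(\mathbf X)=Y$, with $f$ intensional, by a $\otimes$-formula.

Let $B$ be $f(\mathbf X)=Z$, where $Z$ is fresh. Consider values $\mathbf x,y,z$ such that

$$z=f^I(\mathbf x),\qquad z\ne f^H(\mathbf x),\qquad z\ne y. \tag{8}$$

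Let $h$ be 1 if $f^H(\mathbf x)=y$, and 0 otherwise. We obtain the following values:

| $\bot$ | $\neg B$ | $B$ | $B\vee\neg B$ | $\neg\neg B$ | $\top$ | $A$ | $A\vee B$ | $\neg A$ |
|---|---|---|---|---|---|---|---|---|
| $000$ | $100$ | $010$ | $110$ | $011$ | $111$ | $h00$ | $h10$ | $(1-h)11$ |

For $l\ne j$, let $F_l$ be the formula among the first six whose value is $v_l$. Let $F_j$ be the formula among the last three whose last two bits are those of $v_j$. As $h$ varies, the values of $F_1,\dots,F_n$ run through $\mathbf v$ and $\mathbf v'$. So one of $\otimes(F_1,\dots,F_n)$ and ${\sim}{\otimes}(F_1,\dots,F_n)$ is such that, whenever (8) holds, it is ht-satisfied iff $h=1$. Call it $C$.

We claim that $A$ is matched by

$$A\vee\big(\neg A\wedge\exists Z(\neg\neg B\wedge{\sim}B\wedge C)\big).$$

Let $H\ne I$. If $y=f^I(\mathbf x)$, the second disjunct fails, and the first holds iff $f^H(\mathbf x)=y$. If $y\ne f^I(\mathbf x)$, the first disjunct fails, and $\neg\neg B$ forces $z=f^I(\mathbf x)$. There are then two cases. If $f^H(\mathbf x)=z$, then ${\sim}B$ fails and $f^H(\mathbf x)\ne y$. Otherwise (8) holds, and the formula is satisfied iff $h=1$. ∎

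**Proof of Theorem 9.** Let $F$ over $\sigma_1$ entail $G$ over $\sigma_2$, and let $\mathit{HT}_i$ be $\mathit{HT}$ for $\sigma_i$. Then $\mathit{HT}_1\wedge\gamma F$ classically entails $\mathit{HT}_2\to\gamma G$. Let $\psi$ be a Craig interpolant.

Following Heuer and Wernhard (2024), let $\varphi$ be the conjunction of $\psi$ with the result of hatting all unhatted intensional symbols in $\psi$. Then $I^H\models\varphi$ iff both $I^H$ and $I^I$ satisfy $\psi$, so $\varphi$ is persistent.

If $\langle H,I\rangle$ satisfies $F$, so does $\langle I,I\rangle$, and hence $I^H\models\varphi$. If $I^H\models\varphi$, then $\langle H,I\rangle$ satisfies $G$. Theorem 3, applied to $\sigma_1\cap\sigma_2$, turns $\varphi$ into an interpolant.

Now let $L$ have interpolation and let $F$ be an extended sentence over $\sigma$. By Theorem 3, we may assume that $⌐$ is applied only to equations. Add an extensional binary predicate $d_s$ for each sort $s$, and let $D$ be the conjunction of the sentences

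$$\forall XY(d_s(X,Y)\leftrightarrow\neg X=Y).$$

Obtain the standard sentence $F_d$ from $F$ by replacing each $⌐(t=t')$ by $d_s(t,t')$. In an ht-model of $D$, these two formulas have the same value, and hence so do $F$ and $F_d$. Define $D'$ and $F_{d'}$ in the same way with different predicates.

The standard sentence $D\wedge F_d$ entails the standard sentence $D'\to F_{d'}$, so there is an interpolant $K\in L(\sigma)$. Every ht-interpretation of $\sigma$ expands to an ht-model of $D\wedge D'$, in which both sentences agree with $F$. Hence $K$ is the class of ht-models of $F$.

The last claim follows because $⌐p(c)$ has no standard equivalent. ∎

**Proof of Theorem 10.** The logic $L_⌐$ has interpolation by Theorem 9. It has CLS by the classical compactness and Löwenheim–Skolem theorems, applied through $\gamma$.

Let $L$ have interpolation and CLS. By Theorem 9, it contains $L_⌐$. Take $K\in L(\sigma)$. It suffices to show that a condition defines $K$, because this condition is then persistent and Theorem 3 applies.

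Suppose that none does. Then for each $m$ there are ht-interpretations $\mathcal M_m\in K$ and $\mathcal N_m\notin K$ that are $\equiv_m$-equivalent as interpretations of $\hat\sigma$. Otherwise, $K$ would be a union of finitely many definable classes.

Let $\sigma'$ be a copy of $\sigma$ with new sorts and symbols, and let $K'$ be the copy of $K$. For each finite sequence $\mathbf s$ of sorts of $\sigma$, add an extensional predicate $R_{\mathbf s}$ with argument sorts $\mathbf s\mathbf s'$. Let $\Gamma$ consist of $K$, the atom $R_{()}$, and the universal closures of all formulas

$$R_{\mathbf s}(\mathbf X,\mathbf X')\to ⌐⌐(A\leftrightarrow A'),$$

$$R_{\mathbf s}(\mathbf X,\mathbf X')\to\forall Y\exists Y'R_{\mathbf st}(\mathbf XY,\mathbf X'Y')\wedge\forall Y'\exists YR_{\mathbf st}(\mathbf XY,\mathbf X'Y').$$

Here $t$ is a sort of $\sigma$, $A$ is an unnested atom over $\sigma$ with variables in $\mathbf X$, and $A'$ is its copy. The first formula says that related tuples agree on $A$ in each of the two worlds.

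A finite subset of $\Gamma$ mentions only sequences of length at most some $m$. Put $\mathcal M_m$ and a copy of $\mathcal N_m$ side by side, and interpret $R_{\mathbf s}$ as $\equiv_{m-|\mathbf s|}$ on tuples. This realizes the subset together with the failure of $K'$.

By CLS, $(\Gamma,\{K'\})$ is realized with countable universes. A back-and-forth construction along the predicates $R_{\mathbf s}$ gives an isomorphism, in both worlds, between the $\sigma$-part and the renamed $\sigma'$-part. The first belongs to $K$ and the second does not. This contradicts closure under isomorphism. ∎

### Proofs of Section Axiomatizing the Sets in Aggregates

**Proof of Theorem 11(a).** Sentence (5) says two things. First, $s^{cli}(\mathbf x)^I$ is as required. Second, $s^{cli}(\mathbf x)^H\cap s^{cli}(\mathbf x)^I$ is the set of tuples that ht-satisfy $E^{cli}(\mathbf x,T)$. Sentence (6) says that $s^{cli}(\mathbf x)^H\subseteq s^{cli}(\mathbf x)^I$. Together they imply the requirements on $s^{cli}$.

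Conversely, these requirements imply the inclusion by Proposition 1, and hence imply (5) and (6).

Finally, $⌐⌐F$ holds iff $F$ is classically true in both worlds. So (7) states exactly the requirements on $s^{dlv}$. ∎

**Proof of Theorem 11(b).** Let $C$ be the infinite set of symbolic constants, and let $a,b\in C$ be distinct. Let $\langle H,I\rangle$ be the agg-ht-interpretation with

$$q^I=C\setminus\{b\},\qquad q^H=C\setminus\{a,b\}.$$

Obtain $H'$ from $H$ by adding the tuple $\langle b\rangle$ to the values of both $s^{cli}$ and $s^{dlv}$. Then $\langle H',I\rangle$ is standard but violates the requirements on $s^{cli}$. We show that it is alike to $\langle H,I\rangle$.

In each of $I$, $H$ and $H'$, both set constants denote an infinite set of tuples of weight 0. Their count is thus $\mathit{sup}$ and their sum is 0. So every term that is not of the set sort has the same value in all three. It remains to check the atoms in which a set constant $s$ is itself an argument of $\in$ or $=$.

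- If $I\models t\in s$, then $t$ does not denote $\langle b\rangle$, so $H$ and $H'$ agree on this atom.
- An equation between set constants is true in all three interpretations.
- If an equation between $s$ and a name is true in $I$, the named set contains $\langle a\rangle$. The equation is then false in both $H$ and $H'$.

By the first half of the proof of Theorem 4, no theory without $⌐$ distinguishes $\langle H,I\rangle$ from $\langle H',I\rangle$. ∎
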